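# TRADING PROBLEM SIZE FOR STEPS IN MIN-PLUS TRANSFORMATIONS OF ASYMMETRIC INTO SYMMETRIC TRAVELING SALESMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider branch-free programs that solve the asymmetric traveling salesman problem on $n$ cities by affine functions, positive linear combinations, minima, and nested calls to a symmetric solver for at most $m\le 2n$ nodes. The least number of steps is $\binom{n}{\lfloor\max(m,n)/2\rfloor}$, up to a factor $2^{o(n)}$. For programs with integer coefficients the lower bound persists, up to a factor $2^{\delta n}$, when only a constant number $k(\delta)$ of city pairs are asymmetric.

Traveling salesman problem, dynamic programming, lower bounds

## 1. Introduction

A solver for the symmetric traveling salesman problem (TSP) can handle asymmetric instances once they have been enlarged. Karp [9], following Tarjan, replaced a directed hamiltonian circuit problem on $n$ nodes by an undirected one on $3n$ nodes. Jonker and Volgenant [7] replaced an asymmetric TSP by a symmetric one on $2n$ nodes. They regarded the doubling as the main drawback, and hoped to avoid it for nearly symmetric matrices.

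If the solver accepts only $m<2n$ nodes, one can still call it many times, use the results of some calls as weights in others, and combine everything by dynamic programming. We determine what this can achieve.

Without a solver, the recursion of Bellman [2] and Held and Karp [4] takes $O(n^22^n)$ steps. Jerrum and Snir [6] proved it optimal among programs made of additions and minima. Such programs have since been studied on graphs of bounded pathwidth [11] and with scalar multiplications [5]. Grochow [3] bounded monotone transformations into a single permanent, and asked about transformations with many calls. These bounds do not apply when a TSP solver is available, since one call on $2n$ nodes then suffices.

We will show that, for the branch-free min-plus programs of Section 2 and $m\le 2n$, the least number of steps is

$$\Phi(n,m)=\binom{n}{\lfloor \max(m,n)/2\rfloor}$$

up to a factor $2^{o(n)}$. A call counts as one step. For $m=n$, $1.5n$ and $1.9n$ this is about $2^n$, $1.755^n$ and $1.220^n$. In this model, therefore, a free solver for symmetric problems of the original size does not lower the exponent of dynamic programming at all. For programs with integer coefficients, a large constant number of asymmetric pairs already brings the exponent arbitrarily close to that of $\Phi(n,m)$.

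Section 2 gives the model and the upper bound, and Section 3 limits what one call can contribute. The two lower bounds follow in Sections 4 and 5. Section 6 discusses their scope.

## 2. Transforming by min-plus programs

A *program* is a sequence of steps. Each step computes a real function of the weight matrix $C$, and is one of the following:

* an affine function of the weights;
* a sum $\lambda h+\lambda'h'$ of two earlier results, with constants $\lambda,\lambda'>0$;
* the minimum of two earlier results;
* a *call*: the optimal value, assumed finite, of a symmetric TSP on at most $m$ nodes whose edge weights are earlier results or $\infty$.

The program is *integral* if its affine functions have integer coefficients, with arbitrary constant terms, and always $\lambda=\lambda'=1$. It *solves* a problem if its last step gives the optimal value whenever all weights lie in $[1,2]$. Throughout, $m\le 2n$, so a step has at most $2n^2$ arguments.

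We treat two problems. In the *asymmetric problem* all $c_{ij}$ are inputs. In the *problem with $k$ asymmetric pairs* we have $c_{ij}=c_{ji}$ except on the pairs $\{2i-1,2i\}$, $i=1,\dots,k$. The given problem has *cities*, *links* and *tours*. A called problem has *nodes*, *edges* and (hamiltonian) *circuits*.

**An upper bound.** Let $m\ge n$ and $b=\lfloor m/2\rfloor$. For every set $S$ of $n-b$ cities other than 1, and every $j\in S$, compute by [2, 4] the length of a shortest path from 1 through $S$ to $j$. Contracting such a path leaves an asymmetric TSP on $b$ cities. One call on $2b$ nodes solves it by [7], with $1+\sum c_{ij}$ as the large number. Add the two values and minimize over $S$ and $j$. For $b=n$ use [7] alone, and for $m<n$ use [2, 4] alone. This is an integral program with $n^{O(1)}\Phi(n,m)$ steps, correct for all nonnegative weights.

**Linearizing.** For the lower bounds we pass to sets of coefficient vectors, as in [3, 5]. Let $C_0$ have all weights $3/2$, except that $c_{2i-1,2i}=5/4$ in the second problem.

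In the first problem the set $E$ of links consists of the ordered pairs of cities. In the second it consists of the unordered pairs. There the link $\{2i-1,2i\}$ stands for the weight $c_{2i-1,2i}$, and $c_{2i,2i-1}$ is held fixed. Near $C_0$ every optimal solution uses all $k$ cheap arcs. So in the second problem a *tour* will mean an undirected hamiltonian cycle that can be oriented to contain these arcs.

We identify sets of links with their incidence vectors. Let $P$ be the convex hull of the tours.

To each step $g$ we attach a finite set $A_g\subset\mathbb R^E$:

* for an affine step, the set containing only its gradient;
* for a sum, $\lambda A_h+\lambda'A_{h'}$;
* for a minimum, the union of the sets of those arguments that attain it at $C_0$;
* for a call with edge weights $h(e)$, the union of the sets $\sum_{e\in X}A_{h(e)}$ over the circuits $X$ that are optimal at $C_0$.

By induction, $g(C_0+z)=g(C_0)+\min_{a\in A_g}a\cdot z$ for small $z$. The set of the last step therefore has convex hull $P$, and contains every tour.

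For each tour $T$ fix a *derivation*: a tree showing how $T$ arises from these rules. Each vertex of the tree is an occurrence of a step $g$ with an element $a\in A_g$. Its *children* are the two summands, the chosen argument, or the edge weights along the chosen circuit.

We may replace $a$ by any other element of $A_g$. Hence there is a $\lambda>0$, equal to 1 in an integral program, with

$$T+\lambda(a'-a)\in P\qquad\text{for all }a'\in A_g. \tag{1}$$

Let $\ell_g$ be the coordinatewise minimum of $A_g$, and $\ell_g+\mu_g$ the coordinatewise maximum. Since $P\subset[0,1]^E$, (1) gives

$$a=\ell_g+\mu_g\circ T, \tag{2}$$

where $\circ$ is the coordinatewise product.

Let $E_g$ be the support of $\mu_g$. Every child $h$ has $E_h\subset E_g$. We call $|T\cap E_g|$ the *size* of the occurrence. An affine step has size 0, and for large $n$ the last step has size above $n/2$. As in [6], we can therefore choose in each derivation a *critical* occurrence, of size above $n/2$, whose children all have size at most $n/2$.

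The links of $T\cap E_g$ that lie in no child's set $E_h$ are *decided* at $g$. A sum decides no link. At a minimum with chosen argument $h$, (2) shows that the decided links are the $f\in E_g\setminus E_h$ with $\ell_h(f)>\ell_g(f)$. They depend only on $g$ and $h$.

**Exchanging edges.** Let a call $g$ occur in the derivations of $T$ and $T'$, with circuits $X$ and $X'$ and with elements $a_e$ and $a'_e$ at its children. Direct both circuits. Suppose that, for distinct nodes $u,v,v',w$, the circuit $X$ contains $v\to w$ and $u\to v'$, while $X'$ contains $u\to v$ and $v'\to w$.

Trading these two pairs of edges is a 2-exchange [13] in each circuit. It produces two circuits of the same total weight, so both are optimal at $C_0$. By (1),

$$T+\lambda\,(a'_{uv}+a'_{v'w}-a_{vw}-a_{uv'})\in P\quad\text{for some }\lambda>0. \tag{3}$$

## 3. Bounding the contribution of one call

An *ordering* $\sigma$ places the cities in the cyclic positions $1,\dots,n$, and so defines a tour $T_\sigma$. In the second problem we admit only orderings that put cities $2i-1$ and $2i$ in positions $p_i$ and $p_i+1$, where $p_i=\lfloor (i-1)n/k\rfloor+1$. Two links of $T_\sigma$ are *close* if their positions differ cyclically by at most $2n/k$.

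Suppose $T_\sigma+\lambda\Delta\in P$ with $\lambda>0$ and $\Delta\ne0$. Let $\Delta^-$ be the set of links where $\Delta$ is negative. Then

$$\Delta^-\subset T_\sigma,\ \text{ and either } |\Delta^-|\ge3 \text{ or } \Delta^- \text{ consists of two disjoint close links.} \tag{4}$$

Indeed, some other tour must contain $T_\sigma\setminus\Delta^-$. Two directed tours differ in at least three links. An undirected tour can lose exactly two links only by a 2-exchange. The reversed path must then contain no cheap arc, so the two links are close.

We need two simple counts:

* At most $n2^n(n-x)!\le2^{O(n)}n^{n-x}$ orderings contain $x$ given links.
* A set with at most $4n^2$ elements has at most $\sum_{i\le x}(4n^2)^i/i!\le e^{4n}n^x$ subsets of size at most $x$.

Fix $0<\gamma<1/20$. A *representation* on $m\le2n$ nodes consists of vectors $y_0,\mu\in\mathbb R^E$, a vector $\pi(e)\in\mathbb R^E$ for every edge $e$ on these nodes, and a family $\Sigma$ of orderings. Each $\sigma\in\Sigma$ comes with a set $D_\sigma\subset T_\sigma$ and a directed circuit $X_\sigma$, all but at most $\gamma n$ of whose arcs are *marked*. We require:

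(a) $\sum_{e\in X_\sigma}\pi(e)=y_0+\mu\circ D_\sigma$, and $\mu$ is positive on $D_\sigma$.

(b) Let $u,v,v',w$ be distinct. If $v\to w$ and $u\to v'$ are marked in $X_\sigma$, and $u\to v$ and $v'\to w$ are marked in $X_\tau$, then $T_\sigma+\lambda\Delta\in P$ for some $\lambda>0$, where
$$\Delta=\pi(uv)+\pi(v'w)-\pi(vw)-\pi(uv').$$

Interchanging $v$ and $v'$ in (b) also gives $T_\tau-\lambda'\Delta\in P$ for some $\lambda'>0$.

Assume that $|\Sigma|\ge n!/8^n$ and that $|D_\sigma|>m/2+9\gamma n$ for all $\sigma\in\Sigma$. We derive a contradiction for large $n$, in five stages. Put

$$K_0=e\,8^{1/\gamma},\quad K=K_0^5,\quad \beta=\frac{\gamma}{16eK^2},\quad \zeta=\frac{\beta^4}{512},\quad \sqrt\eta=\frac{\gamma}{32+4/\zeta}.$$

In the second problem let $k$ be fixed with $k>20K^4/\eta$.

**Spreading the family.** We use the spreadness device of [1], applied to permutations as in [12]. Cut the positions into intervals of length 3, 4 or 5, called blocks. For an assignment $J$ of cities to a union of blocks, let $\Sigma_J$ be the set of members of $\Sigma$ extending it. Choose $J$ to maximize $|\Sigma_J|(n/K_0)^{|J|}$. With $j=|J|$,

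$$(n-j)!\ \ge\ |\Sigma_J|\ \ge\ 8^{-n}\,n!\,(K_0/n)^j .$$

Since $n!/(n-j)!\ge(n/e)^j$, we get $j\le\gamma n$, and so

$$|\Sigma_J|\ge 2^{-O(n)}\,n^{\,n-\gamma n}. \tag{5}$$

From now on $\sigma$ is uniform in $\Sigma_J$. Let $Y$ be the set of cities placed by $J$. A link inside $Y$ belongs to all of these tours or to none.

By maximality, a given filling of further blocks of total length $p$ has probability at most $(K_0/n)^p$. Any $i$ positions lie in blocks of total length at most $5i$. Summing over the fillings shows that $i$ given cities outside $Y$ occupy given positions with probability at most $(K/n)^i$. This has three consequences.

(i) Any $t$ disjoint links avoiding $Y$ lie in $T_\sigma$ with probability at most $(2K^2/n)^t$. Each has at most $2n$ placements.

(ii) Any three links, none inside $Y$, lie in $T_\sigma$ with probability at most $8K^6/n^3$. They must form disjoint paths. Free positions come in runs of at least three, so each path has at most one city of $Y$. A path with $i$ links thus has either $i+1$ free cities and at most $2n$ placements, or $i$ free cities and at most two placements.

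(iii) Take two disjoint links, the first not inside $Y$ and the second avoiding $Y$. They are close links of $T_\sigma$ with probability at most $20K^4/(kn^2)$. Once the first is placed, the second has at most $10n/k$ placements.

**Finding linear relations.** Call a pair of distinct arcs *rare* if both are marked in $X_\sigma$ with probability below $\eta/n^2$. Let $\bar\pi(e)$ be the restriction of $\pi(e)$ to the links avoiding $Y$. If $u,v,v',w$ are distinct and neither $\{v\to w,\,u\to v'\}$ nor $\{u\to v,\,v'\to w\}$ is rare, then

$$\bar\pi(vw)-\bar\pi(uv)=\bar\pi(v'w)-\bar\pi(uv'). \tag{6}$$

Suppose not. By symmetry, we may assume that the vector $\Delta$ of (b) is negative on a link avoiding $Y$. Take $\tau\in\Sigma_J$ in which the second pair is marked. Then (4) holds for every $\sigma$ in which the first pair is marked. Also $\Delta^-$ is disjoint from $T_\tau$, so it has no link inside $Y$. By (ii) or (iii), the first pair is marked with probability below $\eta/n^2$. It is then rare, a contradiction.

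**Confining the circuits.** This stage is a form of the container argument of Kleitman and Winston [10]. The expected number of ordered rare pairs among the marked arcs of $X_\sigma$ is at most $16\eta n^2$. For at least half of the $\sigma$, the number is at most $32\eta n^2$.

For such a $\sigma$, call a marked arc *tame* if it forms rare pairs with at most $\sqrt\eta\,n$ marked arcs of $X_\sigma$. At most $32\sqrt\eta\,n$ marked arcs are not tame.

Start with the set $\Gamma$ of all arcs. While some tame arc forms rare pairs with at least $\zeta n^2$ arcs of $\Gamma$, choose one such arc and delete those partners from $\Gamma$. There are at most $4/\zeta$ rounds. Afterwards delete all arcs that still have at least $\zeta n^2$ rare partners in $\Gamma$. None of these is tame.

Each arc of the final $\Gamma$ has fewer than $\zeta n^2$ rare partners in $\Gamma$. At most $(32+4/\zeta)\sqrt\eta\,n=\gamma n$ marked arcs of $X_\sigma$ lie outside $\Gamma$. The set $\Gamma$ is determined by the chosen arcs, so there are only $n^{O(1)}$ possibilities. Fix one that is obtained with probability $n^{-O(1)}$.

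**Bounding a rank.** For $u\ne w$, consider the nodes $v$ with $u\to v$ and $v\to w$ in $\Gamma$. Let $\varphi_{uw}$ be a most frequent value of $\bar\pi(vw)-\bar\pi(uv)$ among them. Call $(u,v,w)$ *deviant* if $v$ gives another value, and let $x_{uw}$ count these $v$.

At least $x_{uw}^2$ ordered pairs $(v,v')$ violate (6), and each violation involves a rare pair in $\Gamma$. Hence $\sum x_{uw}^2\le8\zeta n^4$. By the Cauchy–Schwarz inequality there are at most $\sqrt{32\zeta}\,n^3=\beta^2n^3/4$ deviant triples. So at most $\beta n^2$ arcs $v\to w$ lie in $\beta n/4$ or more deviant triples $(u,v,w)$. Call these arcs *poor*.

A node is *high* if its indegree in $\Gamma$ is at least $\beta n$, and *low* otherwise. Let $v\to w$ be an arc of $\Gamma$ that is not poor and has a high tail. Then at least $\beta n/2$ nodes $u$ satisfy

$$\bar\pi(vw)=\bar\pi(uv)+\varphi_{uw}.$$

A random sample of $\lceil\sqrt n\rceil$ nodes misses all of them with probability at most $(1-\beta/4)^{\sqrt n}$. So one set $U$ of at most $\lceil\sqrt n\rceil$ nodes contains a suitable $u$ for every such arc.

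Let $W$ be the space spanned by:

* all $\bar\pi(uv)$ and $\varphi_{uw}$ with $u\in U$;
* the vectors $\bar\pi(e)$ of the poor arcs;
* the vectors $\bar\pi(e)$ of the arcs of $\Gamma$ with a low head.

Then $\dim W\le4n\lceil\sqrt n\rceil+\beta n^2+2\beta n^2\le4\beta n^2$.

Every arc $e\in\Gamma$ with $\bar\pi(e)\notin W$ runs from a low node to a high node. In a directed circuit such arcs form a matching, so there are at most $m/2$ of them. Hence, for every $\sigma$ leading to our $\Gamma$, at most $m/2+2\gamma n$ arcs of $X_\sigma$ have $\bar\pi(e)\notin W$.

**Counting.** Choose a set $I$ of $\dim W$ links avoiding $Y$ whose coordinates determine the vectors of $W$. Put $t=\lceil\gamma n\rceil$. Any $3t$ links of a tour include $t$ disjoint ones. By (i),

$$\Pr\big(|T_\sigma\cap I|\ge3t\big)\le\binom{|I|}{t}\Big(\frac{2K^2}{n}\Big)^t\le\Big(\frac{8e\beta K^2}{\gamma}\Big)^t=2^{-t}.$$

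By (5), at least $2^{-O(n)}n^{n-\gamma n}$ orderings lead to $\Gamma$ and have $|T_\sigma\cap I|<3t$.

For each of them, record $D_\sigma\cap I$ and the arcs of $X_\sigma$ with $\bar\pi(e)\notin W$. There are at most $2^{O(n)}n^{m/2+5\gamma n}$ records. A record determines $\sum_{e\in X_\sigma}\bar\pi(e)$ modulo $W$. By (a) it also determines this sum on $I$, and hence completely.

By (a) again, the record determines the links of $D_\sigma$ that avoid $Y$. There are more than $m/2+7\gamma n$ of these, so a record belongs to at most $2^{O(n)}n^{n-m/2-7\gamma n}$ orderings. All records together account for at most $2^{O(n)}n^{n-2\gamma n}$ orderings, which is too few. We have proved:

**Lemma.** *Let $0<\gamma<1/20$. In the second problem let $k$ be a sufficiently large constant, depending on $\gamma$. For all large $n$, every representation on $m\le2n$ nodes with $|\Sigma|\ge n!/8^n$ has a member $\sigma$ with $|D_\sigma|\le m/2+9\gamma n$.*

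## 4. Transforming the fully asymmetric TSP

Take a program with $L$ steps that solves the asymmetric problem. Fix $\gamma$ and put

$$R=\min\{n,\ \lceil\max(m,n)/2+10\gamma n\rceil\}.$$

Since $R\ge n/2$ and the factorial is log-convex,

$$\prod_i n_i!\le R!\,(n-R)!\qquad\text{whenever }\sum_i n_i=n\text{ and all }n_i\le R. \tag{7}$$

Let a step $h$ occur in the derivations of two tours. By (1), its two elements have the same sum over the links leaving any city, and over those entering it. By (2), the set of tails of $T\cap E_h$ therefore does not depend on $T$. The same holds for the set of heads.

Let $g$ be critical for $T$. Select children $h_1,h_2,\dots$ for as long as some child's set $E_h$ contains at least three links of $T$ not covered by those selected before. Call $(g,h_1,\dots,h_r)$ the *type* of $T$. It divides $T$ into:

* the $j_0<n/2$ links outside $E_g$;
* for each $i\ge1$, the $j_i$ links first covered by $h_i$, where $3\le j_i\le n/2$;
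* the $b$ *remaining* links.

The type determines the tails and the heads of each part. So the set $B$ of non-remaining links can be chosen in at most $j_0!\,j_1!\cdots j_r!$ ways. Each choice extends to at most $b!$ tours of the type.

*If $b>R$, each choice of $B$ extends to at most $b!/2^b$ tours of the type.* To see this, note that every child covers at most two remaining links. So $g$ is not a sum. If $g$ is a minimum, the chosen argument determines all but two of the remaining links, and there are at most two tours.

Now let $g$ be a call, and suppose there are more than $b!/2^b$ tours. By (2), the element $a_e$ used at an edge $e$ depends only on $B$ and on the remaining links in $E_{h(e)}$. There are at most two such links, with prescribed tails and heads. So $a_e$ takes at most two values.

Choose $\pi(e)$ at random from these values, independently for each edge, and put $\pi(e)=0$ for unused edges. Since $m\le2b$, some choice leaves at least $b!/8^b$ tours with $a_e=\pi(e)$ along their whole circuit. Direct these circuits and mark all their arcs.

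Contract the paths of $B$. This gives an asymmetric problem on $b$ cities, and we restrict all vectors to its links. Condition (a) holds by (2), with $D_\sigma$ the whole contracted tour.

For (b), apply (3) to both tours involved. Both contain $B$, so the unrestricted vector $\Delta$ vanishes on $B$. Thus $T+\lambda\Delta$ is a convex combination of tours containing $B$, and its restriction lies in the polytope of the contracted problem. The Lemma now gives $b\le m/2+9\gamma b$, contrary to $b>R$. This proves the claim.

Observe that $b!/2^b\le\lfloor b/2\rfloor!\,\lceil b/2\rceil!$. In all cases, then, a type contains at most

$$\Pi=j_0!\,j_1!\cdots j_r!\;b'!\,b''!$$

tours, where $b'+b''=b$ and all the arguments are at most $R$.

For given $g$ and $r$ there are at most $(2n^2)^r$ types. We charge one factor $2n^2$ to each of $j_1,\dots,j_r$. Put $s=\lceil\log^2n\rceil$. The parts with $j_i\ge s$ are charged at most $(2n^2)^{n/s}=2^{o(n)}$ in total.

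If $3\le j_i<s$, then $2n^2j_i!\le n^{0.7j_i}$ for large $n$. Let these small parts have total size $t$. From $x^i\le e^x\,i!$ we get

$$n^{0.7t}\le\exp(2n^{0.7})\,\lfloor t/2\rfloor!\,\lceil t/2\rceil! .$$

Now (7) gives $(2n^2)^r\,\Pi\le2^{o(n)}R!\,(n-R)!$ for every type. Summing over $g$ and $r\le n$,

$$(n-1)!\le L\cdot2^{o(n)}R!\,(n-R)! .$$

So $L\ge2^{-o(n)}\binom nR$. With $H$ the binary entropy function,

$$\binom nR\ge2^{-(H(10\gamma)+o(1))n}\,\Phi(n,m). \tag{8}$$

As $\gamma$ can be arbitrarily small, this matches the program of Section 2, and we obtain:

**Theorem 1.** *Uniformly for $m\le2n$, the least number of steps in a program that solves the asymmetric TSP on $n$ cities, with symmetric calls on at most $m$ nodes, is $2^{\pm o(n)}\,\Phi(n,m)$.*

## 5. Transforming the TSP with few asymmetries

Section 3 of [7] proposes to double only the cities that cover the asymmetries; see also the erratum [8]. That construction can fail, because a circuit may pass two doubled cities in opposite directions. For example, let $n=4$, let $c_{13}=c_{23}=c_{41}=c_{42}=1$, and let all other weights be 2. Doubling cities 1 and 2 gives the value 4, while the optimum is 6. We show that for integral programs a constant number of asymmetries costs nearly as much as full asymmetry.

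We use a theorem of Raz and Spieker [14], which Kluk and Nederlof [11] have also applied to min-plus programs. Call a pair of perfect matchings of $K_{u,u}$ *hamiltonian* if its union is a single cycle. A *rectangle* is a product $\mathcal M_1\times\mathcal M_2$ consisting of hamiltonian pairs. The theorem states that $2^{\Omega(u\log\log u)}$ rectangles are needed to cover all hamiltonian pairs.

Relabelings act transitively on these pairs. If a rectangle contains a fraction $p$ of them, then $O(u\log u)/p$ random relabelings of it cover them all with positive probability. Therefore every rectangle satisfies

$$|\mathcal M_1|\,|\mathcal M_2|\le2^{-\Omega(u\log\log u)}(u!)^2. \tag{9}$$

Fix $\gamma$, take $k$ from the Lemma, and keep $R$ and $s$ as in Section 4. Consider an integral program with $L$ steps for the problem with $k$ asymmetric pairs. We may assume $L\le2^n$. There are $(n-2k)!\ge n!/n^{2k}$ admitted orderings.

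All the vectors in (1) are now integer points of $P$, that is, tours. For steps occurring in a derivation this has three consequences.

* The vector $\mu_h$ has entries 0 and 1. Since the vectors $\mu_h$ of the children of $g$ sum to at most $\mu_g$, their sets $E_h$ are disjoint.
* The degree of each city in $T\cap E_h$ does not depend on $T$.
* If $E_h\ne\emptyset$, then $h$ has size at least 2, since distinct tours differ in at least two links.

Call a child of the critical step $g$ *trivial* if $E_h=\emptyset$, *small* if its size is at least 2 and below $s$, and *large* otherwise. We discard three sets of orderings.

**Many small children.** Discard the orderings whose small children have total size $t\ge\gamma n$. If there are $r$ small children, then $\gamma n/s\le r\le t/2$. For given $g$ they can be chosen in at most

$$\binom{2n^2}{r}\le n^{1.1r}\le n^{0.55t}$$

ways. Each has its links on a fixed set of at most $2s$ cities, so the $t$ links can be chosen in at most $(2s)^{2t}\le n^{0.05t}$ ways. For each $g$ we thus discard at most $2^{O(n)}n^{n-0.4\gamma n}$ orderings.

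**Many decided links.** Among the other orderings, discard those for which $g$ decides more than $m/2+9\gamma n$ links. For each $g$ there are fewer than $n!/8^n$ of them. This is immediate for a sum. It also holds for a minimum, which has only two possible sets of decided links.

For a call, put $\pi(e)=\ell_{h(e)}$ on the edges of finite weight, and $\pi(e)=0$ elsewhere. Mark the arcs whose children are trivial. At most $\gamma n/2+n/s\le\gamma n$ arcs are unmarked. Let $D_\sigma$ be the set of decided links. By (2) and the disjointness of the sets $E_h$,

$$\sum_{e\in X_\sigma}\pi(e)=\ell_g+D_\sigma .$$

This is (a), and (b) follows from (3). The Lemma gives the stated bound.

**Long boundaries.** Put each large child in its own group, and merge two groups whenever their total size is at most $n/2$. At most three groups are left. The *type* of an ordering now consists of $g$ and these groups. There are at most $n/s$ large children, so there are at most $L\,2^{o(n)}$ types.

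Let $F$ be either $E_g$ or the union of the sets $E_h$ in one group. For tours $T$ and $T'$ of the same type, we can substitute the elements used for $T'$ at the corresponding steps of the derivation of $T$. This shows that

$$(T\setminus F)\cup(T'\cap F)\ \text{ is a tour.} \tag{10}$$

The *boundary* of $F$ is the set of cities with exactly one tour link in $F$. It depends only on the type. Suppose it has $2u\ge\gamma n$ cities.

In the direction of the ordering, $u$ boundary cities start a path of $T\cap F$ and the other $u$ end one. Fix this division, in one of at most $2^n$ ways. The paths of $T\cap F$ and those of $T\setminus F$ then define two perfect matchings between the two halves. By (10), the matchings of the first kind and those of the second kind form a rectangle.

A pair of matchings determines the cyclic order of the boundary, so it belongs to at most $n!/(2u-1)!$ orderings. Since $(u!)^2\le(2u-1)!$, (9) shows that the type has at most $2^{-\Omega(n\log\log n)}n!$ orderings. Discard all types with such a boundary.

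**The other orderings.** Altogether we have discarded $O(n!/4^n)$ orderings, so at least half of the admitted ones survive.

In a surviving type, the tour links fall into at most five classes: those outside $E_g$, those of each group, and the rest. The rest consists of decided links and links of small children. So every class has at most $R$ links.

Assign a city to a class if both of its tour links belong to that class. Every other city lies in one of at most four boundaries. These cities form a sixth class, of size at most $4\gamma n$. The assignment depends only on the type.

Along an ordering, the class can change only at a city of the sixth class. Hence there are at most $2^{H(4\gamma)n}5^{4\gamma n+1}$ possible sequences of classes. By (7), each sequence belongs to at most $R!\,(n-R)!$ orderings. Therefore

$$\tfrac12(n-2k)!\le L\cdot2^{(H(4\gamma)+10\gamma+o(1))n}\,R!\,(n-R)! .$$

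Applying (8) with $\gamma$ small enough, we arrive at:

**Theorem 2.** *For every $\delta>0$ there is a $k$ such that the following holds for all large $n$ and all $m\le2n$. Every integral program that solves the TSP on $n$ cities with $k$ disjoint asymmetric pairs, using symmetric calls on at most $m$ nodes, has at least $2^{-\delta n}\,\Phi(n,m)$ steps.*

In particular, with calls on $n+o(n)$ nodes such a program needs $2^{(1-\delta-o(1))n}$ steps.

## 6. Remarks

The program of Section 2 uses the symmetric solver only as an asymmetric solver for $\lfloor m/2\rfloor$ cities. By Theorem 1, no min-plus program can use it to better effect in the exponent.

Jonker and Volgenant noted that 2-exchanges are useless on their transformed problem. The Lemma explains the connection with the doubling. The asymmetric problem has no 2-exchanges, so the frequent 2-exchanges of a called problem must be essentially without effect. The edges that still carry information then form, apart from few exceptions, a matching.

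The lower bounds use only weights in $[1,2]$. They therefore hold for programs that are required to be correct only under the triangle inequality. The called problems may have arbitrary weights.

Both theorems concern exact values and the programs of Section 2. These programs do not branch on comparisons, subtract computed minima, or inspect the optimal circuit of a call. Some restriction appears unavoidable, since a recent preprint [15] gives a randomized subexponential algorithm for the TSP outside this model.

Theorem 2 needs more than one asymmetric pair. If all asymmetries meet one city, doubling that city gives a correct single call on $n+1$ nodes. We have not determined the exponent for a given small $k\ge2$, and we do not know whether Theorem 2 extends to nonintegral programs.
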